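# The Exact Approximability of Compositional Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive kernel learning minimizes a nested expectation over a reproducing kernel Hilbert space (RKHS). The objectives used in practice are non-convex, and the usual guarantees certify only stationarity. We determine how close a polynomial-time method can come to the *global* optimum, for every such objective under mild growth conditions. The answer is a curve $\Gamma$ given by a variational formula in scalar random variables. One algorithm attains the value $\Gamma(R^\star)$, up to arbitrarily small slack, on every instance with optimum $R^\star$. Beating this curve is NP-hard. The algorithm returns a single function when the objective is concave in the distribution, and otherwise randomizes among $m+1$ functions, where $m$ is the number of inner expectations. For least squares with variance penalty $\eta$, the attainable excess over the optimum is $(10-4\sqrt6)\,\eta (R^\star)^2$, and this constant is optimal. For robust losses of subquadratic growth, no efficient method beats the convex envelope of the loss.

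## I. Introduction

This paper concerns supervised learning with objectives that depend nonlinearly on the data distribution. Bedi, Koppel, Rajawat and Sanyal [1] proposed to train a kernel predictor by minimizing its mean loss plus a measure of the dispersion of that loss, with the aim of obtaining reliable predictions in the presence of outliers. Their method, COLK, extends compositional stochastic gradient descent [2] to an RKHS. One of their reasons for using kernels is to avoid poor stationary points. However, the objective in their experiments is non-convex, and there their theory guarantees only a small gradient. We ask what objective value any efficient method can guarantee.

Work on non-convex compositional optimization has concentrated on rates of convergence to stationarity [3], [4]. Statistical theory controls the generalization error of broad classes of risk functionals [5], but does not locate their minimizers. On the negative side, NP-hardness is known for mean–variance stochastic programs [6], bounded regression losses [7], concave penalties [8] and Tukey regression [9]. These results do not identify the best achievable approximation.

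Sharp thresholds are known for some particular problems, such as learning noisy halfspaces [10]. For several norm optimization problems, Gaussian rounding of a semidefinite program [11], [12] is optimal unless P = NP [13]–[15]. For constraint satisfaction, the whole approximability curve is characterized under the Unique Games Conjecture [16], [17]. We give such a characterization for kernel learning, without that conjecture. Specifically, we:

- associate a curve $\Gamma$ with each compositional objective (Sec. II), and attain it in polynomial time (Theorem 1), also from samples, with a model order independent of the input dimension (Corollary 1);
- prove that improving on $\Gamma$ is NP-hard for every such objective (Theorem 2);
- find the sharp constant and the tractability threshold for mean–variance regression, and rule out any constant factor for the two dispersion penalties in [1] (Theorem 3);
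- compute $\Gamma$ for robust losses of subquadratic growth (Theorem 4).

The closest works technically are [13], [14], whose reduction from smooth label cover [18] we reuse as Lemma 2. Our results differ from theirs in three respects. (i) They treat particular homogeneous objectives, whereas ours are general, label-dependent and nested. (ii) We replace their fixed test distribution by a general family of distributions with a known conditional mean. (iii) We show that every solution of our relaxation yields a member of this family, which is why the upper and lower bounds coincide.

**Notation:** The RKHS is $\mathcal H$, its kernel is $\kappa$, and $\|\cdot\|$ denotes Hilbert and Euclidean norms. We write $t_+=\max(t,0)$, and $\Rightarrow$ denotes convergence in distribution. The variable $G$ is standard normal and independent of everything else.

## II. Compositional Kernel Learning and Its Gaussian Curve

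Fix an inner function $h:\mathbb R^2\to\mathbb R^m$ and an outer function $\ell:\mathbb R^2\times\mathbb R^m\to[0,\infty)$. The risk of a prediction $F$ for a label $Y$ is
$$\rho(F,Y)=\mathbb E\,\ell\big(F,Y,\mathbb E\,h(F,Y)\big).$$
Fix also a label set $\mathcal Y$, which is $\mathbb R$, an interval with rational endpoints, or a finite set of rationals.

An *instance* consists of a rational kernel matrix on $n$ points with $\kappa(x_i,x_i)\le1$, rational labels $y_i\in\mathcal Y$, and a rational $\lambda>0$. With $(x,y)$ uniform on the data, the problem is
$$R^\star=\min_{f\in\mathcal H}R(f),\qquad R(f)=\rho(f(x),y)+\tfrac\lambda2\|f\|^2. \tag{1}$$
Projecting onto the span of the $\kappa(x_i,\cdot)$ cannot increase $R$, so we identify $\mathcal H$ with this span.

We also evaluate $R$ on a random function $f$ drawn independently of $(x,y)$. Both expectations in $\rho$ then include the draw, and the penalty is $\frac\lambda2\mathbb E\|f\|^2$. A *mixture* is a random function with finitely many values. If $\rho$ is concave in the law of $(F,Y)$, some component of a mixture is at least as good as the mixture.

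**Example 1 (Dispersion penalties).** Let $h=(F-Y)^2$ and $\ell=h+\eta\,\psi(h-g)$, where $\eta>0$ and $g$ stands for the inner expectation. The choice $\psi(t)=t^2$ gives mean–variance regression. This risk equals $\min_g\mathbb E\,\ell(F,Y,g)$, so it is concave in the law. The choice $\psi(t)=t_+^2$ gives the semivariance objective of [1], and $\psi(t)=t^2+t^3+t^4$ gives the objective of its experiments.

The semivariance formulation is described as convex in [1], but it is not convex in $f$. The residual vectors $(a,a)$ and $(a,-a)$ have risk $a^2$, while their midpoint has risk $a^2/2+\eta a^4/8$.

**Example 2 (Non-convex losses).** When $h=0$, the risk is an ordinary expected loss and is linear in the law. This covers robust regression, the ramp loss, and fitting a single neuron.

We now define the curve. It compares the value of a hidden solution with the value available to someone who knows only its conditional mean and variance.

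**Definition 1.** A *template* $\tau$ consists of:

- a finitely supported pair $(I,D)$, where $D$ is real and $\mathbb E[D\mid I]=0$;
- two functions $Y\in\mathcal Y$ and $M\in\mathbb R$ of the *type* $I$;
- two numbers $c_0,c_1\ge0$.

Put $S=\mathbb E[D^2\mid I]^{1/2}$. The *planted value* and the *Gaussian value* of $\tau$ are
$$P(\tau)=\rho(M+D,Y)+c_0+c_1,$$
$$Q(\tau)=\inf_{(A,V)}\Big\{\rho(AM+VSG,\,Y)+c_0\,\mathbb EA^2+c_1\,\mathbb EV^2\Big\}. \tag{2}$$
The infimum is over square-integrable real pairs $(A,V)$ independent of $(I,G)$. The *Gaussian curve* of $\rho$ is
$$\Gamma(\theta)=\sup\{Q(\tau):P(\tau)\le\theta\}. \tag{3}$$

This formula involves no kernel, dimension or data set. For expected losses and for mean–variance, conditioning on $(A,V)$ shows that constants $(a,v)$ suffice in (2).

## III. Algorithm Development

The method first computes a template whose planted value is at most about $R^\star$. It then realizes the Gaussian value of that template in $\mathcal H$. Its parameters are $B=1+\sqrt{2R(0)/\lambda}$, a larger radius $B_1$, a tolerance $\gamma$, and a number of draws $T$. We write $\phi_i$ for $\kappa(x_i,\cdot)$ in an orthonormal basis.

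### A. Moment Relaxation

As in low-rank non-convex optimization [19], we enumerate the inner expectation. Let $\mathcal G$ be the points of $\gamma^2\mathbb Z^m$ in a ball that contains $h(z,y_i)$ for all $i$ and all $|z|\le 2B_1^2$.

The variables of the relaxation are a mean $\bar f$, a second-moment matrix $\Omega$, and a distribution $\mu_i$ on $\gamma^2\mathbb Z\cap[-B,B]$ for each data point. For $g\in\mathcal G$, consider the semidefinite program
$$\begin{aligned}\min\quad&\frac1n\sum_i\int\ell(z,y_i,g)\,d\mu_i+\frac\lambda2\operatorname{tr}\Omega\\ \text{s.t.}\quad&\Omega\succeq\bar f\bar f^{\top},\quad\operatorname{tr}\Omega\le B^2,\quad\Big\|\frac1n\sum_i\int h(z,y_i)\,d\mu_i-g\Big\|_\infty\le\gamma,\\&\Big|\int z\,d\mu_i-\phi_i^\top\bar f\Big|\le\gamma,\quad\Big|\int z^2d\mu_i-\phi_i^\top\Omega\phi_i\Big|\le\gamma\quad\text{for all }i.\end{aligned}\tag{4}$$

### B. Gaussian Rounding

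Put $\Sigma=\Omega-\bar f\bar f^\top$. Let $e=\bar f/\|\bar f\|$ and $\xi\sim N(0,\Sigma/\operatorname{tr}\Sigma)$, each taken to be zero if its denominator vanishes. We form candidate functions $ae+v\xi$ and combine them by linear programming. Sparse mixtures of this kind are familiar from constrained classification [20].

**Algorithm 1: Relaxation and Gaussian rounding**

1. Solve (4) for each $g\in\mathcal G$ and keep the best solution found.
2. Draw $T$ independent copies $\xi_t$ of $\xi$, and discard those of norm above $B_1$.
3. Let $\mathcal C$ consist of $0$ and all $ae+v\xi_t$ with $a,v\in\gamma\mathbb Z\cap[-B_1,B_1]$.
4. For each $g\in\mathcal G$, find an optimal vertex of the following linear program over probability vectors $q$ on $\mathcal C$, if it is feasible:
$$\min_q\sum_fq_f\Big[\mathbb E\,\ell(f(x),y,g)+\tfrac\lambda2\|f\|^2\Big]\quad\text{s.t.}\quad\Big\|\sum_fq_f\,\mathbb E\,h(f(x),y)-g\Big\|_\infty\le\gamma.$$
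5. Return the best of these mixtures. If $\rho$ is concave in the law, return its best component.

## IV. Approximation Analysis

We impose two conditions, with constants $L,L'\ge1$.

**Assumption 1.** For each $t\ge1$, on arguments of norm at most $t$, the functions $h$ and $\ell$ are bounded by $Lt^{L'}$ and are $Lt^{L'}$-Lipschitz. They can be evaluated there to accuracy $\gamma$ in time polynomial in the input length, $t$ and $1/\gamma$.

**Assumption 2.** For all $z,y,g$:

(i) $\|h(z,y)\|\le L(1+z^2+y^2)$;

(ii) $\|h(z,y)\|^2\le L\big(1+z^2+y^2+\|g\|^2+\ell(z,y,g)\big)$;

(iii) $\log(1+\ell(z,y,\cdot))$ is $L$-Lipschitz.

Assumption 2 prevents rare, very large predictions from lowering the risk. It holds whenever $h$ and $\ell$ are Lipschitz, as in the analysis of [1]. It also holds throughout Example 1, because there $\psi(t)\ge\frac34t_+^2$ and $|\psi'|=O(1+\psi)$. No convexity is assumed.

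**Theorem 1.** *Let Assumptions 1–2 hold, let $\delta\in(0,1)$, and put $\Lambda=1/\lambda+1/\delta+\max_i|y_i|$. With suitable parameters, Algorithm 1 runs in time polynomial in $\Lambda$ and the input length. With probability at least $0.99$, it returns a mixture $\hat f$ of at most $m+1$ functions such that*
$$R(\hat f)\le\Gamma(R^\star+\delta)+\delta .$$
*If $\rho$ is concave in the law, then $\hat f$ is a single function.*

The guarantee carries over to the stochastic setting of [1].

**Corollary 1.** *Let $(x,y)$ have any distribution with $\kappa(x,x)\le1$, $y\in\mathcal Y$ and $|y|\le b$. Define $R$ and $R^\star$ using this distribution. On $n=\mathrm{poly}(b,1/\lambda,1/\delta)$ samples, Algorithm 1 achieves $R(\hat f)\le\Gamma(R^\star+2\delta)+2\delta$ with probability at least $0.9$. The model order is at most $n$, whatever the input dimension.*

Both results are proved in Appendix A. The lower bound rests on two lemmas. The second is essentially the soundness argument of [13], [14].

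**Lemma 1.** *If $(F_t,Y_t)\Rightarrow(F,Y)$ and $\sup_t\mathbb E[F_t^2+Y_t^2]<\infty$, then $\rho(F,Y)\le\liminf_t\rho(F_t,Y_t)$.*

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is a $d$ for which the following cases are NP-hard to distinguish, given a rational subspace $W\subseteq(\mathbb R^d)^N$.*

- *Yes: some $w\in W$ has every block $w_j$ equal to a standard basis vector.*
- *No: for every $w\in W$, at most $\epsilon N$ blocks satisfy both $\|w_j\|_\infty>\epsilon$ and $\|w_j\|\le1/\epsilon$.*

**Theorem 2.** *Let Assumptions 1–2 hold. Fix $\theta$, a number $s<\Gamma(\theta)$, and $\delta>0$. There is a polynomial-time reduction from SAT to instances of (1) such that:*

*(i) satisfiable formulas give $R^\star\le\theta+\delta$;*

*(ii) unsatisfiable formulas give $R(f)>s$ for every mixture $f$.*

*The instances have a linear kernel, bounded labels, and $1/\lambda=O(n)$.*

The lemmas and the theorem are proved in Appendix B.

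The hard instances lie in the range where Algorithm 1 runs in polynomial time. Hence, at every continuity point $\theta$ of the nondecreasing function $\Gamma$, **the best value that a polynomial-time method can guarantee on instances with $R^\star\le\theta$ is exactly $\Gamma(\theta)$**, up to arbitrarily small additive error and unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For risks concave in the law, this holds for single functions.

**Table I.** Guarantees for non-convex objectives.

| Refs. | Objective | Upper bound | Lower bound |
|---|---|---|---|
| [1], [3], [4] | compositional | stationarity | none on the optimal value |
| [6]–[9] | particular families | no matching bound | NP-hard |
| [12]–[15] | particular norm problems | Gaussian rounding | matching, NP-hard |
| [16], [17] | constraint satisfaction | semidefinite programming | matching, under Unique Games |
| This work | (1), Assumptions 1–2 | $\Gamma$ | matching, NP-hard |

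## V. Evaluation of the Curve

We now return to the two examples, with $\mathcal Y=\mathbb R$.

**Theorem 3.** *Let $C=10-4\sqrt6\approx0.202$ and $\theta\ge0$.*

*(i) For mean–variance regression, $\Gamma(\theta)=\theta$ if and only if $\theta\le1/(2\eta)$. Moreover,*
$$\theta+C\eta\,(\theta-1/\eta)_+^2\ \le\ \Gamma(\theta)\ \le\ \theta+C\eta\,\theta^2 .$$

*(ii) For the other two objectives in Example 1, $\Gamma(\theta)\ge\eta\theta^2/256$.*

The proof is in Appendix C. Thus mean–variance regression can be solved to any fixed accuracy when $R^\star<1/(2\eta)$, and this fails for every larger threshold. On all instances, one can efficiently find a single function with
$$R(\hat f)\le R^\star+C\eta(R^\star)^2+\delta,$$
and achieving any smaller constant is NP-hard. None of the three objectives has a constant-factor approximation, however small $\eta$ is.

**Theorem 4.** *Let $\rho=\mathbb E\,u(F-Y)$ satisfy Assumption 1. Suppose that $u$ is even and nondecreasing on $[0,\infty)$, with $u(0)=0$ and $u(r)=o(r^2)$ as $r\to\infty$. Let $\check u$ be its convex envelope. Then, for $\theta>0$,*
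$$\Gamma(\theta)=\sup\{\mathbb E\,u(X):\ X\text{ finitely supported},\ \mathbb E\,\check u(X)\le\theta\}. \tag{5}$$

The proof is in Appendix D. It follows that the optimal approximation ratio is $\sup_r u(r)/\check u(r)$, which is already obtained by training with $\check u$. For sublinear losses, such as those of Tukey, Welsch and Cauchy, we have $\check u=0$, so $\Gamma(\theta)=\sup u$ for every $\theta>0$. For these losses nothing nontrivial can be guaranteed, even when an almost perfect fit exists.

## VI. Conclusion

We characterized the polynomial-time approximability of compositional kernel learning. In the worst case, an efficient method can use one mean function and Gaussian fluctuations around it, and can do no better.

Two questions remain open. For risks that are not concave in the law, our matching upper bound uses a mixture, which has two components for the objectives of [1]. We have not determined the best guarantee for a single function in that case. Also, the kernel is part of the input here, and a fixed kernel such as the Gaussian may have a lower curve. Algorithm 1 has a running time of high polynomial degree, and we make no claim about its practical speed.

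## Appendix A: Proof of Theorem 1 and Corollary 1

Here "poly" denotes a bound polynomial in $\Lambda$, whose degree and coefficients depend only on $\rho$. Note that $R(0)$ and $B$ are poly. We choose $B_1$, then $1/\gamma$, then $T$, each a sufficiently large poly. Every estimate tolerates inverse-polynomial errors, so polynomially many bits of precision suffice.

**Step 1: value of the relaxation.** A minimizer $f^\star$ exists by continuity and coercivity, and $\|f^\star\|\le B-1$. Take $\bar f=f^\star$ and $\Omega=f^\star f^{\star\top}$. Let $\mu_i$ be the point mass at the grid point nearest $f^\star(x_i)$, and let $g$ be the grid point nearest $\mathbb E\,h(f^\star(x),y)$.

By Assumption 1, the moment constraints of (4) hold with error $\mathrm{poly}\cdot\gamma^2\le\gamma/2$, and the objective is at most $R^\star+\gamma$. Mix each $\mu_i$ slightly with the uniform distribution, and add a small multiple of the identity to $\Omega$. This shows that the feasible set contains, within its affine hull, a ball whose inverse radius is polynomial in $n$ and $\Lambda$. The ellipsoid method [21] therefore finds a feasible solution of value at most $R^\star+2\gamma$.

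**Step 2: extracting a template.** For the solution that is kept, let $I$ be uniform on $\{1,\dots,n\}$ and set
$$Y_i=y_i,\quad M_i=\phi_i^\top\bar f,\quad S_i^2=\phi_i^\top\Sigma\phi_i,\quad c_0=\tfrac\lambda2\|\bar f\|^2,\quad c_1=\tfrac\lambda2\operatorname{tr}\Sigma .$$
Let $Z_i\sim\mu_i$ have variance $s_i^2$. The constraints give $|\mathbb EZ_i-M_i|\le\gamma$ and $|s_i^2-S_i^2|\le3B\gamma$.

If $s_i>S_i$, put $D_i=(S_i/s_i)(Z_i-\mathbb EZ_i)$. Otherwise, let $D_i$ be $Z_i-\mathbb EZ_i$ plus an independent random sign times $\sqrt{S_i^2-s_i^2}$. In both cases $D_i$ is centered with variance exactly $S_i^2$, so we obtain a template $\tau$.

We have $|M_i+D_i|\le4B$, and $M_i+D_i$ is within $\gamma+\sqrt{3B\gamma}$ of $Z_i$ in $L^2$. Assumption 1 gives
$$P(\tau)\le R^\star+\mathrm{poly}\cdot\sqrt\gamma\le R^\star+\delta .$$
Hence $Q(\tau)\le\Gamma(R^\star+\delta)$.

**Step 3: realizing the Gaussian value.** Let $\zeta\sim N(0,\Sigma)$ be independent of $(A,V)$ and the data point. The prediction and label of the random function $A\bar f+V\zeta$ have the law of $(AM+VSG,Y)$. Its penalty is $c_0\mathbb EA^2+c_1\mathbb EV^2$. After rescaling $A$ and $V$, there is therefore an $f=Ae+V\xi$ with
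$$R(f)\le\min\{R(0),\,Q(\tau)+\delta/4\}.$$
We take $A=0$ if $e=0$, and $V=0$ if $\Sigma=0$. Then $\mathbb E[A^2+V^2]=\mathbb E\|f\|^2\le B^2$.

Put $g=\mathbb E\,h(f(x),y)$. By Assumption 2(i)–(ii), both $\|g\|$ and $\mathbb E\|h(f(x),y)\|^2$ are poly. Let $f'$ equal $0$ on the event $\max(|A|,|V|,\|\xi\|)>B_1$, and equal $f$ otherwise. This event has probability at most $(B^2+1)/B_1^2$.

By Cauchy–Schwarz, passing from $f$ to $f'$ moves the inner expectation by at most $\mathrm{poly}/B_1$. Since $\ell\ge0$, it raises $\mathbb E\,\ell(\cdot,y,g)$ by at most $\mathrm{poly}/B_1^2$. Assumption 2(iii) then gives $R(f')\le R(f)+\mathrm{poly}/B_1$. These polynomials do not involve $B_1$, so we can choose $B_1$ to make the error at most $\delta/4$.

**Step 4: discretization.** Round $A$ and $V$ in $f'$ toward zero to multiples of $\gamma$. The result $f''$ has norm at most $2B_1^2$, and its objective differs from that of $f'$ by at most $\mathrm{poly}\cdot\gamma$. Let $g''$ be its inner expectation. The three quantities
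$$\mathbb E\,h(f''(x),y),\qquad\mathbb E\,\ell(f''(x),y,g''),\qquad\mathbb E\|f''\|^2$$
are means of poly-bounded functions of $\xi$. Replace the law of $\xi$ by the empirical law of the $T$ draws. By Chebyshev's inequality, with probability at least $0.99$ all three change by at most $\mathrm{poly}/\sqrt T$. We obtain a mixture supported on $\mathcal C$ with objective at most $Q(\tau)+3\delta/4$.

This mixture is feasible for one of the linear programs. On feasible points, the linear objective differs from $R$ by at most $\mathrm{poly}\cdot\gamma$. Thus $R(\hat f)\le Q(\tau)+\delta$.

At a vertex, at most $m$ moment inequalities are tight, in addition to $\sum_f q_f=1$. So at most $m+1$ weights are nonzero. In the concave case, the best component is no worse than the mixture. Finally, all grids have polynomial size because $m$ is fixed. ∎

**Proof of Corollary 1.** All candidates, and all functions with $R(f)\le R(0)$, lie in a ball whose radius is polynomial in $(b,1/\lambda,1/\delta)$ and independent of $n$. On this ball, symmetrization and contraction [22] bound the expected uniform sampling error by $\mathrm{poly}/\sqrt n$. This applies to each coordinate of $h$, and to $\ell(\cdot,\cdot,g)$ for each polynomially bounded $g$.

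Apply Markov's inequality and a union bound over a polynomial grid of $g$. The resulting bounds pass to mixtures by averaging. By Assumption 1, for polynomial $n$ the sample and population objectives differ by at most $\delta$ on all mixtures in the ball, with probability at least $0.99$. Now apply Theorem 1. ∎

## Appendix B: Proof of Theorem 2

**Proof of Lemma 1.** Pass to a subsequence along which the risks converge to their lower limit, which we may assume is finite. The vectors $g_t=\mathbb E\,h(F_t,Y_t)$ are bounded by Assumption 2(i). Then $\mathbb E\|h(F_t,Y_t)\|^2$ is bounded by Assumption 2(ii). Uniform integrability gives $g_t\to g=\mathbb E\,h(F,Y)$. Hence $(F_t,Y_t,g_t)\Rightarrow(F,Y,g)$. The claim follows because $\ell$ is continuous and nonnegative. ∎

**Proof of Lemma 2.** A label cover instance is a regular graph on $N$ vertices in which each edge $e=jj'$ carries maps $\pi_{ej},\pi_{ej'}$ from $\{1,\dots,d\}$ to a common finite set. A labeling $(k_j)$ satisfies $e$ if $\pi_{ej}(k_j)=\pi_{ej'}(k_{j'})$. We use the following theorem of [13], in the form stated in [14].

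*For every $\zeta>0$ there is a $\beta$ such that, for every $\sigma>0$ and a suitable $d$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies a $\zeta$ fraction of the edges. This holds for instances with three properties:*

- *every fiber of every map has at most $\beta$ elements;*
- *for each vertex $j$ and labels $k\ne k'$, at most a $\sigma$ fraction of the edges $e$ at $j$ have $\pi_{ej}(k)=\pi_{ej}(k')$;*
- *any $\epsilon$ fraction of the vertices spans at least an $\epsilon^2/2$ fraction of the edges.*

Take $\zeta=\epsilon^{10}/100$, and choose $\sigma$ so that $\sigma(16\beta^2/\epsilon^4)^2\le\epsilon^2/4$. Define $W$ by the equations
$$\sum_{k:\,\pi_{ej}(k)=c}w_{jk}=\sum_{k:\,\pi_{ej'}(k)=c}w_{j'k}\qquad\text{for all }e=jj'\text{ and all }c .$$
A satisfying labeling gives the Yes case.

Suppose that some $w\in W$ has a set $J$ of more than $\epsilon N$ blocks with $\|w_j\|_\infty>\epsilon$ and $\|w_j\|\le1/\epsilon$. For $j\in J$, let
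$$\mathcal L_j=\{k:|w_{jk}|\ge\epsilon/2\},\qquad \mathcal L_j'=\{k:|w_{jk}|\ge\epsilon/(4\beta)\}.$$
These sets have at most $4/\epsilon^4$ and $16\beta^2/\epsilon^4$ elements, respectively. Call an edge inside $J$ *good* if its two maps are injective on the respective sets $\mathcal L'$. By the second and third properties, at least an $\epsilon^2/4$ fraction of all edges are good.

On a good edge $jj'$, choose $k$ with $|w_{jk}|>\epsilon$. The other entries in its fiber contribute at most $\epsilon/4$, so the fiber sum exceeds $3\epsilon/4$ in absolute value. The matching fiber at $j'$ has the same sum and contains at most one element of $\mathcal L'_{j'}$. That element must therefore exist and lie in $\mathcal L_{j'}$.

Now choose each label independently and uniformly from $\mathcal L_j$. In expectation, this satisfies at least a fraction $(\epsilon^2/4)(\epsilon^4/4)^2>\zeta$ of the edges. So such a $w$ cannot exist when the label cover instance is in its negative case. ∎

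**Construction.** Choose a template with $P(\tau)\le\theta$ and $Q(\tau)>s$. Increase $c_0$ and $c_1$ slightly to positive rationals. This does not decrease $Q$, and we can keep $P(\tau)\le\theta+\delta/2$.

Approximate the finitely many values and probabilities by rationals, keeping labels in $\mathcal Y$, and recenter $D$ within each type. This gives rational templates $\tau_t\to\tau$ with the same $c_0,c_1$ and with $P(\tau_t)\le\theta+\delta$ for large $t$.

Fix such a $t$, and take $W$ from Lemma 2 with $\epsilon=1/t$. A data point is $x=(j,I,D_1,\dots,D_d)$ with label $Y$. Here $j$ is uniform, the type $I$ is drawn independently from $\tau_t$, and the $D_k$ are conditionally independent copies of $D$ given $I$. The probabilities are rational, so this is the uniform distribution on a list of $n=\Theta(N)$ points.

Let $\mathcal H=\mathbb R\oplus W$. For $f=(a,w)$, define
$$f(x)=aM+\sum_{k=1}^d w_{jk}D_k,\qquad\frac\lambda2\|f\|^2=c_0a^2+\frac{c_1}N\sum_j\|w_j\|^2. \tag{6}$$
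Evaluation at $x$ is a linear functional of squared norm at most $\frac\lambda2\big(M^2/c_0+N\sum_kD_k^2/c_1\big)$. A rational $\lambda=\Theta(1/N)$ makes this at most one. The kernel matrix is the Gram matrix of these functionals. It is rational and computable in polynomial time, because the orthogonal projection onto $W$ is.

**Completeness.** Take $a=1$ and the vector $w$ from the Yes case. Then $(f(x),y)$ has the law of $(M+D,Y)$, and the penalty is $c_0+c_1$. Thus $R^\star\le P(\tau_t)\le\theta+\delta$.

**Soundness.** We show that (ii) holds for all large $t$, so that any one such $t$ gives the reduction. Otherwise, for infinitely many $t$, some No instance admits a mixture $f_t$ with $R(f_t)\le s$.

Draw $(a,w)$ from this mixture, draw $j$ uniformly, and put $A_t=a$ and $V_t=\|w_j\|$. These variables are independent of the type. By (6), the penalty equals $c_0\mathbb EA_t^2+c_1\mathbb EV_t^2$, and it is at most $s$. Along a subsequence, therefore, $(A_t,V_t)\Rightarrow(A,V)$ for a square-integrable pair.

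The No case and Markov's inequality give
$$\Pr\big(\|w_j\|_\infty>1/t\big)\le1/t+\mathbb EV_t^2/t^2\to0 .$$
Condition on $(a,w,j,I)$, and replace the $D_k$ one at a time by Gaussians of the same variance. Taylor expansion shows that the characteristic function of $\sum_kw_{jk}D_k$, at any fixed argument, changes by
$$O\Big(\sum_k|w_{jk}|^3\Big)=O\big(\|w_j\|_\infty V_t^2\big).$$
The constant is independent of $t$, since the templates are uniformly bounded. This change is at most $2$ and tends to zero in probability. After the replacement, the sum has the conditional law of $V_tSG$, with $S$ taken from $\tau_t$. By Lévy's continuity theorem,
$$(f_t(x),y)\Rightarrow(AM+VSG,\,Y),$$
where the right side refers to $\tau$ and $(A,V)$ is independent of $(I,G)$.

The second moments $\mathbb Ef_t(x)^2=O(\mathbb EA_t^2+\mathbb EV_t^2)$ are bounded. Lemma 1, together with Fatou's lemma for the penalty, now gives $Q(\tau)\le\liminf_tR(f_t)\le s$. This is a contradiction. ∎

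## Appendix C: Proof of Theorem 3

**(i)** Rescaling predictions and labels gives $\Gamma_\eta(\theta)=\Gamma_1(\eta\theta)/\eta$, so take $\eta=1$. For a template, put
$$X=M-Y,\quad U=X^2+S^2,\quad g=\mathbb EU,\quad\nu=\operatorname{Var}U,\quad p=\mathbb ES^2,\quad t=g-\tfrac12 .$$
Since $U=\mathbb E[(X+D)^2\mid I]$, we have $P(\tau)\ge g+\nu+c_0+c_1$.

Consider the residual $r=X+vSG$, and write $\omega=1-v^2$. Its conditional moments are
$$\mathbb E[r^2\mid I]=U-\omega S^2,\qquad\mathbb E[r^4\mid I]=U^2-(6\omega-4)US^2+(3\omega^2-2)S^4 .$$
Its risk is therefore $g+\nu+\Delta(\omega)$, where
$$\Delta(\omega)=2t\omega p-\omega^2p^2-(6\omega-4)\,\mathbb E[US^2]+(3\omega^2-2)\,\mathbb ES^4. \tag{7}$$

*Upper bound.* Let $P(\tau)\le\theta$. If $t\le0$, then $r\mapsto r^2+(r^2-g)^2$ is convex. Take $(a,v)=(1,0)$. Jensen's inequality and the identity $\rho=\min_{g'}\mathbb E\,\ell(\cdot,\cdot,g')$ give $Q(\tau)\le P(\tau)$. This covers every template when $\theta\le1/2$.

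If $t>0$, take $a=1$ and $\omega=\sqrt{2/3}$. The last term of (7) vanishes, and the penalty is at most $c_0+c_1$. Since $S^2\le U$, we have $(t-U)S^2\le t\,(g-U)_+$. Also $\mathbb E(g-U)_+\le\sqrt\nu/2$. Hence $\mathbb E[US^2]\ge tp-t\sqrt\nu/2$, and
$$\Delta\le4(1-\omega)tp-\tfrac23p^2+(\sqrt6-2)\,t\sqrt\nu\le Ct^2+(\sqrt6-2)\,t\sqrt\nu .$$
The last step maximizes over $p$ and uses $6(1-\omega)^2=C$. Now $\sqrt\nu\le(\nu+\frac12)/\sqrt2$ and $(\sqrt6-2)/\sqrt2<2C$. Therefore
$$\Delta\le C\big(t+\nu+\tfrac12\big)^2=C(g+\nu)^2\le C\theta^2 .$$

*Lower bound.* In the templates below, $M=0$ and $c_0=c_1=0$. Taking $D=0$ and $Y=\sqrt\theta$ shows that $\Gamma(\theta)\ge\theta$.

Next fix $\alpha\in(0,1)$ and $t>0$, and use two types. With probability $\alpha$, let $Y=0$ and $D=\pm\sqrt t$ with equal probabilities. Otherwise, let $D=0$ and $Y^2=t+\frac1{2(1-\alpha)}$. Then $g=t+\frac12$ and
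$$P(\tau)=g+\nu=t+\frac12+\frac{\alpha}{4(1-\alpha)} .$$
For every $\omega$, equation (7) gives
$$\Delta(\omega)=\alpha t^2\big(2-4\omega+(3-\alpha)\omega^2\big)\ge\frac{2\alpha(1-\alpha)}{3-\alpha}\,t^2 .$$
Constants suffice in (2), and $a$ has no effect because $M=0$. So the right side is a lower bound on $Q(\tau)-P(\tau)$.

Any $\theta>1/2$ equals $P(\tau)$ for a small $\alpha$ and some $t>0$, which gives $\Gamma(\theta)>\theta$. For $\alpha=3-\sqrt6$, the coefficient of $t^2$ is $C$ and $P(\tau)<t+1$. This gives the stated lower bound.

**(ii)** Again take $M=0$ and $c_0=c_1=0$. Use two equally likely types, one with $Y=\sqrt\theta$ and $D=0$, and one with $Y=0$ and $D=\pm\sqrt\theta$. The planted loss is constant, so $P(\tau)=\theta$.

In (2), the loss is $\theta Z$, where $Z$ equals $1$ or $V^2G^2$ with equal probabilities. For every $z\ge0$,
$$\Pr\big(z\le|G|\le\sqrt3z\big)\le2(\sqrt3-1)\,ze^{-z^2/2}/\sqrt{2\pi}<\tfrac12 .$$
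Thus $V^2G^2$ lies outside $[\frac12,\frac32]$ with probability at least $\frac12$. It follows that
$$\mathbb E|Z-\mathbb EZ|\ge\tfrac12\,\mathbb E|V^2G^2-1|\ge\tfrac18 .$$
So $\mathbb E(Z-\mathbb EZ)_+^2\ge1/256$ and $\operatorname{Var}Z\ge1/64$. The first bound handles semivariance. The second handles central moments, because $z^2+z^3+z^4\ge\frac34z^2$. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Let $P(\tau)\le\theta$ and $X=M-Y$. Taking $(a,v)=(1,0)$ gives $Q(\tau)\le\mathbb E\,u(X)+c_0$. Jensen's inequality gives $\mathbb E\,\check u(X)+c_0\le\theta$.

If $\check u\not\equiv0$, then $\check u$ is unbounded. Let $X'$ equal a large number $r$ with probability $q=c_0/\check u(r)$, and equal $X$ otherwise. Then $\mathbb E\,\check u(X')\le\theta$ and $\mathbb E\,u(X')\ge(1-q)\,\mathbb E\,u(X)+c_0$. Letting $r\to\infty$ bounds $Q(\tau)$ by the right side of (5).

If $\check u\equiv0$, that right side is $\sup u$, and the choice $(a,v)=(0,0)$ suffices.

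*Lower bound.* By mixing $X$ with $0$, it suffices to treat $\mathbb E\,\check u(X)<\theta$. Fix a small $\epsilon>0$. Take $I=X$, $Y=-X$, $M=0$ and $c_0=c_1=0$. By the definition of the convex envelope, there is a finitely supported, conditionally centered $D$ with
$$\mathbb E\,u(X+D)\le\mathbb E\,\check u(X)+\epsilon .$$

Suppose first that $u$ is unbounded. By continuity, choose $v_0>0$ such that $\mathbb E\,u(X+vSG)\ge\mathbb E\,u(X)-\epsilon$ whenever $|v|\le v_0$. Add a new type of probability $\epsilon$ with $Y=M=0$. On this type, for a large $r$, let $D=\pm r$ with probability $1/(2u(r))$ each, and let $D=0$ otherwise.

The planted value is at most $\mathbb E\,\check u(X)+2\epsilon\le\theta$. The variance of the new type is $r^2/u(r)$, which tends to infinity with $r$. Its contribution to the objective in (2) therefore tends to infinity, uniformly over $|v|\ge v_0$. For large $r$ we obtain $Q(\tau)\ge(1-\epsilon)(\mathbb E\,u(X)-\epsilon)$. Now let $\epsilon\to0$.

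Suppose finally that $u$ is bounded, so that $\check u\equiv0$. Take $X$ equal to a large constant $z$. Every normal density with mean $z$ is $O(1/z)$ on $[-z/2,z/2]$, uniformly in its variance. Hence $\Pr(|z+vSG|\le\sqrt z)=O(z^{-1/2})$ uniformly in $v$. It follows that $Q(\tau)\ge(1-O(z^{-1/2}))\,u(\sqrt z)$, which tends to $\sup u$. ∎
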